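# RANKING BY THE LEAST PROBABLE DISAGREEMENT REGION AT EVERY SCALE: OPTIMAL SAMPLE SIZE AND POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The least probable disagreement region (LPDR) of a sample is the smallest probability mass on which a classifier must change in order to change its prediction on that sample. Existing consistency theorems bound the additive error and assume a finite set of hypotheses that already contains near-minimizers. This paper removes that assumption and bounds the *relative* error, for linear classifiers with a fixed number of classes on regular features in $\mathbb R^d$, including log-concave and Gaussian-smoothed features. With $S$ unlabeled samples, the relative error is $O((d/S)^{1/3})$ at all points simultaneously, however small their LPDR. For two classes this rate is minimax optimal, even for selecting a single query, and it is attained in polynomial time wherever LPDR is below a dimension-free constant.

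## 1 INTRODUCTION

Uncertainty-based active learning spends its labels on samples near the decision boundary. *Active Learning: Sampling in the Least Probable Disagreement Region* (Anonymous), called the LPDR paper below, measures this nearness by LPDR. Its Theorem 1 shows that an estimator built from $S$ samples and $C$ hypotheses converges and orders a fixed pool correctly. The theorem requires $\log C/S\to0$ and an approximation condition on the hypotheses, called Property 1.

Two difficulties remain. The samples that are queried have the smallest LPDR, which is where an additive guarantee says the least. Also, Property 1 assumes that the search for a minimizer has succeeded, and the proposed Gaussian search can take time exponential in $d$.

This paper addresses both difficulties when the perturbed model is a linear layer on fixed features. The contributions are the following.

1. Convergence and rank-order consistency are proved in relative error, uniformly over the instance space and without Property 1. Near the boundary, the estimate is computed by linear programming (Theorem 1).
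2. For two classes, the minimization defining LPDR is shown to be convex on an explicit set whenever LPDR is below a constant. This gives an algorithm polynomial in both the dimension and the inverse accuracy (Theorem 2).
3. The sample size $d/\varepsilon^3$ for relative error $\varepsilon$ is shown to be necessary (Theorem 3).

## 2 RELATED WORK

The *least disagree metric* of Cho et al. (2024) is the same quantity as LPDR. They prove an additive finite-sample bound, but it rests on a coverage assumption that they verify for linear classifiers in two dimensions. *Uniform convergence* (Boucheron et al., 2005) applies to exact empirical minimization, but it gives relative accuracy only for probabilities above about $d/S$, and it supplies no algorithm. The use of local covering numbers to remove its logarithms follows Bshouty et al. (2009) and Balcan & Long (2013). *Linearization* of the disagree metric by a boundary integral is due to Friedman (2009), who used it to bound the disagreement coefficient. Here that integral is estimated from data, with a dimension-free remainder. *Assumptions on low-dimensional marginals* and gradient steps localized to a band are standard in halfspace learning (Balcan & Long, 2013; Diakonikolas et al., 2020), and smoothing at the boundary goes back at least to Horowitz (1992). *Halfspace depth* is a related minimization. Anderson & Rademacher (2020) compute with its level sets using convexity under symmetry, and Briend et al. (2023) show that random directions can approximate it exponentially slowly. The convexity proved here is local and needs no symmetry.

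## 3 LPDR AT EVERY SCALE

### 3.1 Definition of LPDR

Let $d\ge k\ge2$. A matrix $W$ with rows $w_1,\dots,w_k\in\mathbb R^d$ defines $h_W(x)=\arg\max_j\langle w_j,x\rangle$, with ties given to the smallest index. Let $\mathcal H$ be the class of these hypotheses. Write $w_{ij}=w_i-w_j$, and let $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and Frobenius norms.

Adding a common vector to all rows, or rescaling by a positive number, leaves $h_W$ unchanged. Rows are therefore taken to sum to zero. The learned hypothesis $\hat h=h_{\hat W}$ has distinct rows and $\|\hat W\|=1$.

Let $X,X_1,\dots,X_S$ be i.i.d. from $\mathcal D$. For $x\ne0$, define

$$\rho(h,h')=\mathbb P[h(X)\ne h'(X)],\qquad L(x)=\inf_{h\in\mathcal H:\ h(x)\ne\hat h(x)}\rho(h,\hat h).$$

Let $\rho_S$ and $L_S$ be the same quantities for the empirical distribution $\mathcal D_S$. The *empirical LPDR* of the LPDR paper is $L_S$ with $\mathcal H$ replaced by a subset of size $C$.

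### 3.2 Limits of the Empirical LPDR

The finite values of the empirical LPDR are multiples of $1/S$. Its relative error is therefore at least $1$ whenever $0<L(x)\le1/(2S)$. For two classes and the uniform distribution on a disk, $L(X)$ is uniform on $[0,1/2]$. Resolving the best point of an i.i.d. pool of size $M$ then takes $S\gtrsim M$.

The search is also costly. Take two classes and standard Gaussian features. A point at angle $\alpha\in(0,\pi/8]$ from the boundary has $L(x)=\alpha/\pi$. An isotropic Gaussian perturbation, of any variance, tilts the normal in a uniformly random tangential direction. To flip $x$ with $\rho\le2L(x)$, a fixed coordinate of that direction must be at least $\tan\alpha/\tan2\alpha\ge1/3$. By the spherical cap bound, $C$ draws contain such a hypothesis with probability at most $Ce^{-(d-1)/18}$.

### 3.3 Regular Features

Relative accuracy at every scale needs some assumption on $\mathcal D$. For two classes with unit normal $n$ and $x$ not parallel to $n$, the distribution $(1-\eta)\delta_n+\eta\delta_x$ has $L(x)=\eta$. No estimator distinguishes $\eta$ from $2\eta$ when $\eta\ll1/S$.

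For an affine function $a$, write $\|a\|=|a(0)|+|\nabla a|$. Fix $\kappa\ge1$ and let $m=\min\{d,2k\}$.

**Property R.** *For every $m$-dimensional subspace $E$, the projection of $X$ onto $E$ has a density $f$ satisfying (a) and (b), and $\hat W$ satisfies (c).*

*(a) $f(z)\le\kappa e^{-|z|/\kappa}$ for all $z$, and $f(z)\ge1/\kappa$ for $|z|\le1/\kappa$.*

*(b) For every unit $n\in E$ and all affine functions $a,a'$ on $E\cap n^\perp$ of norm at most $1/\kappa$,*
$$\int_{E\cap n^\perp}|y|\,\big|f(y+a(y)n)-f(y+a'(y)n)\big|\,dy\le\kappa\|a-a'\|.$$

*(c) $|\sum_j\alpha_j\hat w_j|\ge|\alpha|/\kappa$ whenever $\sum_j\alpha_j=0$.*

Condition (c) is automatic for two classes.

**Proposition 1.** *Conditions (a) and (b) hold, with $\kappa$ depending only on $k,R,\sigma$, for:*

1. *every centered log-concave distribution with covariance between $R^{-1}I$ and $RI$;*
2. *every $X=Z+\sigma G$, where $\sigma>0$, $G$ is an independent standard Gaussian vector, and $\mathbb Ee^{|\langle u,Z\rangle|/R}\le2$ for all unit $u$;*
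3. *every mixture of these distributions.*

The proof is in Appendix B.1.

### 3.4 The Boundary Estimator

Let $\mathcal V$ be the space of matrices orthogonal to $\hat W$ whose rows sum to zero. Write $\rho(V)=\rho(h_{\hat W+V},\hat h)$, and define $\rho_S(V)$ likewise. Let $\Pi_{ij}$ be the projection onto $\hat w_{ij}^\perp$. The facet between classes $i$ and $j$, and the band around it, are

$$F_{ij}=\{z:\langle\hat w_i,z\rangle=\langle\hat w_j,z\rangle=\max_l\langle\hat w_l,z\rangle\},\qquad B_{ij}=\{z:\Pi_{ij}z\in F_{ij},\ |\langle\hat w_{ij},z\rangle|\le\varepsilon\}.$$

A very small perturbation may flip no sample at all. The estimator instead measures how far it moves the boundary at the samples in the bands:

$$N_S(V)=\frac1{2\varepsilon S}\sum_{s=1}^S\sum_{i<j}\mathbb I[X_s\in B_{ij}]\,|\langle v_{ij},\Pi_{ij}X_s\rangle|.$$

With $i=\hat h(x)$, define

$$\mathcal V_x=\bigcup_{j\ne i}\{V\in\mathcal V:\langle\hat w_{ij}+v_{ij},x\rangle\le0\},\qquad L^{\rm LP}(x)=\min_{V\in\mathcal V_x}N_S(V),$$

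where an empty minimum is $+\infty$. This is the least value of $k-1$ linear programs of size polynomial in $d$ and $S$. Finally, put

$$\hat L(x)=\begin{cases}L_S(x),&L_S(x)>\varepsilon,\\ \min\{L^{\rm LP}(x),2\varepsilon\},&L_S(x)\le\varepsilon.\end{cases}$$

**Theorem 1.** *There are $c,K>0$, depending only on $k$ and $\kappa$, with the following property. Suppose that Property R holds, $0<\varepsilon\le c$ and $S\ge d/\varepsilon^3$. Then, with probability at least $0.9$, the following hold for all nonzero $x,x'$.*

1. *(convergence)* $\ |\hat L(x)-L(x)|\le K\varepsilon L(x)$.
2. *(rank-order consistency)* $\ \hat L(x)\le\hat L(x')\ \Longrightarrow\ L(x)\le(1+3K\varepsilon)L(x')$.
3. *(linear programming) If $\min\{L(x),L^{\rm LP}(x)\}\le c$, then*
$$|L^{\rm LP}(x)-L(x)|\le K\big(\varepsilon+L(x)\big)L(x).$$

*Without Property R, it remains true that $\sup_{x\ne0}|\hat L(x)-L(x)|\le K\varepsilon$ with probability at least $0.9$.*

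The proof is in Appendix A.3.

By Hoeffding's inequality, the pointwise median of $O(\log(1/\delta))$ independent copies satisfies the bounds for $\hat L$ with probability $1-\delta$. Letting $\varepsilon,\delta\to0$ recovers both conclusions of the earlier theorem for linear classifiers, under every distribution. Under Property R, the sample size depends neither on the pool size nor on how small the LPDR values are.

The linear programs alone attain the full rate wherever $L(x)\le\varepsilon$. In high dimension, most points have small LPDR.

**Proposition 2.** *Under Property R, $\mathbb P[L(X)>\lambda]\le K/(\lambda\sqrt d)$ for all $\lambda>0$, with $K$ depending only on $k$ and $\kappa$.*

The proof is in Appendix B.2.

## 4 POLYNOMIAL-TIME EVALUATION FOR TWO CLASSES

For $k=2$, the extra term $L(x)$ in Theorem 1(3) can be removed. Let $n=\hat w_{12}/|\hat w_{12}|$, and decompose $X=Y+Tn$ and $x=y_x+t_xn$ with $Y,y_x\perp n$. Identify $v\in n^\perp$ with the matrix $V$ whose rows are $-v/\sqrt2$ and $v/\sqrt2$. Then

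$$\rho(v)=\mathbb P[T\text{ lies between }0\text{ and }\langle v,Y\rangle].$$

For a constant $\Lambda$, define

$$r=|t_x|/|y_x|,\qquad Q_x=\{v\in n^\perp:\langle v,y_x\rangle=t_x,\ |v|\le\Lambda r\}.$$

Appendix A.4 chooses $\Lambda,r_0,c_*$ depending only on $\kappa$. It shows that, for $r\le r_0$, the function $\rho$ is convex on $Q_x$ and has minimum $L(x)$ there. The stochastic gradient is

$$g(v;X)=\frac1{2\varepsilon}\,\mathbb I\big[|T-\langle v,Y\rangle|\le\varepsilon,\ |Y|\le\sqrt d/\varepsilon\big]\operatorname{sgn}(\langle v,Y\rangle)\,Y.$$

**Algorithm 1.** Input: $x$, $\varepsilon$ and $X_1,\dots,X_S$.

1. If $r>r_0$, return $c_*$. If $r\le\varepsilon$, return $\min\{L^{\rm LP}(x),c_*\}$.
2. Set $v_1=t_xy_x/|y_x|^2$ and $\eta=r\sqrt{\varepsilon/(dS)}$.
3. For $s=1,\dots,S$, let $v_{s+1}$ be the projection of $v_s-\eta g(v_s;X_s)$ onto $Q_x$.
4. Return $\min\{c_*,\min_{s\le S}\rho_S(v_s)\}$.

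The algorithm solves one linear program or performs $O(S^2d)$ arithmetic operations.

**Theorem 2.** *There are $c,K>0$, depending only on $\kappa$, with the following property. Let $k=2$, let Property R hold, and fix a pool $\mathcal U$ of $M$ nonzero points. If $0<\varepsilon\le c$ and $S\ge(d+\log M)/\varepsilon^3$, then with probability at least $0.9$ the output $\check L$ of Algorithm 1 satisfies*

$$\big|\check L(x)-\min\{L(x),c_*\}\big|\le K\varepsilon\min\{L(x),c_*\}\qquad\text{for all }x\in\mathcal U.$$

The proof is in Appendix A.4.

## 5 OPTIMALITY OF THE SAMPLE SIZE

**Theorem 3.** *There are absolute constants $\kappa_0,c>0$ such that, for $k=2$ and all $S\ge d\ge3$, there is a pool $\mathcal U$ of size at most $e^d$ with the following property. For every rule that selects $\hat x\in\mathcal U$ from $S$ samples, some centered log-concave distribution satisfying Property R with $\kappa_0$ has*

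$$\mathbb P\Big[L(\hat x)\ge\big(1+c(d/S)^{1/3}\big)\min_{x\in\mathcal U}L(x)>0\Big]\ge\frac13.$$

The proof is in Appendix A.5. Every estimator or ranking yields a selection rule. Moreover, all LPDR values in the construction can be taken below $c_*$. Thus the dependence on $d$ and $\varepsilon$ in Theorems 1 and 2 is optimal, with no logarithmic gap.

## 6 CONCLUSION

For a linear layer on regular features, LPDR can be estimated and ranked to relative accuracy $\varepsilon$ from $O(d/\varepsilon^3)$ samples, without a covering set of hypotheses. The earlier theorem applies conditionally to arbitrary hypothesis classes, whereas the results here use linearity and treat the number of classes as fixed. Polynomial time is not claimed for large LPDR. For three or more classes, the polynomial-time guarantee has the additional relative error $O(L(x))$.

## REFERENCES

J. Anderson and L. Rademacher. Efficiency of the floating body as a robust measure of dispersion. *SODA*, 2020.

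Anonymous. Active learning: Sampling in the least probable disagreement region. Manuscript.

M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

S. Briend, G. Lugosi, and R. Oliveira. On the quality of randomized approximations of Tukey's depth. arXiv preprint, 2023.

N. Bshouty, Y. Li, and P. Long. Using the doubling dimension to analyze the generalization of learning algorithms. *Journal of Computer and System Sciences*, 75, 2009.

S. J. Cho, G. Kim, J. Lee, J. Shin, and C. D. Yoo. Querying easily flip-flopped samples for deep active learning. *ICLR*, 2024. arXiv:2401.09787.

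I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. *COLT*, 2020.

E. Friedman. Active learning for smooth problems. *COLT*, 2009.

J. Horowitz. A smoothed maximum score estimator for the binary response model. *Econometrica*, 60, 1992.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

## A PROOFS OF THEOREMS

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $k$ and $\kappa$. "Small" means below such a constant, and $\varepsilon$ is small throughout.

Two consequences of (a) are used repeatedly. First, the probability of a cone in $E$ is at most a constant times its spherical measure. Second, write $X=Y+Tn$ for any unit $n$, with $Y\perp n$. Let $u,v\perp n$ with $|u|=1$, and let $A=\{|T-\langle v,Y\rangle|\le b\}$. Then

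$$\mathbb E\big[\mathbb I_A|\langle u,Y\rangle|^q\big]\le b\,O(1)^q\,q!\quad(q=1,2,\dots),\qquad \mathbb E\big[\mathbb I_A|Y|^2\big]\lesssim bd.\tag{1}$$

For the first bound, take $E\ni n,u,v$ and integrate in the direction $n$. This leaves at most $2b\kappa\int|y|^qe^{-|y|/\kappa}dy$. The second bound follows by summing over an orthonormal basis.

### A.1 Geometry of the Disagree Metric

**Lemma 1.** *Under Property R, the following hold for $V,V'\in\mathcal V$ of small norm.*

1. *Every $h$ with $\rho(h,\hat h)$ small equals $h_{\hat W+U}$ for some $U\in\mathcal V$ with $\|U\|\lesssim\rho(h,\hat h)$.*
2. *$\rho(V)\asymp\|V\|$ and $\rho(h_{\hat W+V},h_{\hat W+V'})\lesssim\|V-V'\|$.*
3. *If $V\in\mathcal V_x$, then $L(x)\le\rho(V)$. If $L(x)$ is small, equality holds for some $V^*\in\mathcal V_x$ with $\|V^*\|\lesssim L(x)$.*
4. *$|\rho(V)-\mathbb EN_S(V)|\lesssim(\varepsilon+\|V\|)\|V\|$.*

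*Proof.* **Part 1.** Let $\|W\|=1$, put $\varrho=\rho(h_W,\hat h)$, and let $E$ contain the rows of $W$ and $\hat W$. Fix $i\ne j$. By (c), there is $p\in F_{ij}\cap E$ with $|p|\le1/(2\kappa)$ at which scores $i,j$ exceed all other scores by a constant. Hence, on a ball of constant radius about $p$, we have $\hat h\in\{i,j\}$ and $f\ge1/\kappa$.

Suppose that $w_{ij}\ne0$ makes angle $\theta$ with $\hat w_{ij}$. If $\langle w_{ij},p\rangle\ge0$, the hypotheses disagree at each point $p+u$ of the ball with $\langle\hat w_{ij},u\rangle<0<\langle w_{ij},u\rangle$. Otherwise they disagree on the opposite wedge. Each wedge is a fraction $\theta/(2\pi)$ of the ball, so $\theta\lesssim\varrho$. Thus

$$w_{ij}=\lambda_{ij}\hat w_{ij}+O(\varrho),\qquad\lambda_{ij}=|w_{ij}|/|\hat w_{ij}|,$$

which also holds if $w_{ij}=0$.

For distinct $i,j,l$, the identity $w_{il}=w_{ij}+w_{jl}$ gives

$$(\lambda_{il}-\lambda_{ij})\hat w_{ij}+(\lambda_{il}-\lambda_{jl})\hat w_{jl}=O(\varrho).$$

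By (c), all the $\lambda_{ij}$ are within $O(\varrho)$ of $\lambda_{12}$. Since $w_i=k^{-1}\sum_jw_{ij}$, we obtain $W=\lambda_{12}\hat W+O(\varrho)$. Comparing norms gives

$$\|W-\hat W\|\lesssim\rho(h_W,\hat h).\tag{2}$$

Take $U=W/\langle W,\hat W\rangle-\hat W$. The remaining case $W=0$ is a constant hypothesis, which has $\rho\gtrsim1$ by the same ball.

**Part 2.** The lower bound is (2) applied to $(\hat W+V)/\|\hat W+V\|$. For the upper bound, disagreement almost surely requires opposite signs of $\langle\hat w_{ij}+v_{ij},X\rangle$ and $\langle\hat w_{ij}+v'_{ij},X\rangle$ for some pair. Since $|\hat w_{ij}|\asymp1$, this event is a double wedge of angle $O(\|V-V'\|)$.

**Part 3.** Let $j$ witness $V\in\mathcal V_x$. Adding $tx$ to row $j$ of $\hat W+V$ flips $x$ for every $t>0$. The wedge bound and $t\downarrow0$ give $L(x)\le\rho(V)$. Conversely, Part 1 represents a minimizing sequence by elements of the closed set $\mathcal V_x$ of norm $O(L(x))+o(1)$. A convergent subsequence and Part 2 give $V^*$.

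**Part 4.** Put $\eta=\|V\|$ and $W=\hat W+V$. Work in a subspace $E$ containing the rows of $V$ and $\hat W$. Define

$$G_{ij}=\{z:\Pi_{ij}z\in F_{ij},\ \langle\hat w_{ij},z\rangle\langle w_{ij},z\rangle<0\}.$$

Call $z$ *exceptional* if $|\langle\hat w_{ij},z\rangle|$ and $|\langle\hat w_{il},z\rangle|$ are both at most $A\eta|z|$ for some distinct $i,j,l$, where $A$ is a large constant. By (c), the projection of $z/|z|$ onto one of finitely many planes then has length $O(\eta)$. The exceptional set therefore has probability $O(\eta^2)$.

Suppose that $z$ is not exceptional and $\langle\hat w_{ij},z\rangle\langle w_{ij},z\rangle<0$. Then $|\langle\hat w_{ij},z\rangle|\le2\eta|z|$ and $|z-\Pi_{ij}z|\lesssim\eta|z|$. For each other class $l$, the numbers

$$\langle\hat w_{il},z\rangle,\quad\langle\hat w_{jl},z\rangle,\quad\langle w_{il},z\rangle,\quad\langle w_{jl},z\rangle,\quad\langle\hat w_{il},\Pi_{ij}z\rangle$$

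differ by $O(\eta|z|)$, with a constant independent of $A$. The first exceeds $A\eta|z|$ in absolute value, so all have the same sign. Consequently, $z\in G_{ij}$ exactly when $\{\hat h(z),h_W(z)\}=\{i,j\}$. It follows that

$$\rho(V)=\sum_{i<j}\mathbb P[G_{ij}]+O(\eta^2).$$

Let $n=\hat w_{ij}/|\hat w_{ij}|$ and $a(y)=-\langle v_{ij},y\rangle/(|\hat w_{ij}|+\langle v_{ij},n\rangle)$. The set $G_{ij}$ consists of the points $y+tn$ with $y\in F_{ij}$ and $t$ strictly between $0$ and $a(y)$. Since $\|a\|\lesssim\eta$, conditions (a) and (b) give

$$\mathbb P[G_{ij}]=\int_0^1\!\!\int_{F_{ij}\cap E}|a(y)|f(y+sa(y)n)\,dy\,ds=I_{ij}+O(\eta^2),$$

where

$$I_{ij}=\frac1{|\hat w_{ij}|}\int_{F_{ij}\cap E}|\langle v_{ij},y\rangle|f(y)\,dy.$$

The $(i,j)$ term of $\mathbb EN_S(V)$ is $I_{ij}$ with $f(y)$ replaced by the average of $f(y+tn)$ over $|t|\le\varepsilon/|\hat w_{ij}|$. By (b), it equals $I_{ij}+O(\varepsilon\eta)$. ∎

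### A.2 Uniform Deviation Bounds

The following standard bounds are used (Boucheron et al., 2005; 2013). For a class of sets of VC dimension $O(d)$ and $S\ge d$,

$$\mathbb E\sup_A|\mathcal D_S(A)-\mathcal D(A)|\lesssim\sqrt{\frac dS},\qquad \mathbb E\sup_A\big(\mathcal D_S(A)-2\mathcal D(A)\big)_+\lesssim\frac dS\log\frac{eS}d.\tag{3}$$

For $J\ge2$ functions $\phi_j$ with $|\phi_j|\le1$ and $\mathbb E\phi_j^2\le u$,

$$\mathbb E\max_j|(\mathcal D_S-\mathcal D)\phi_j|\lesssim\sqrt{\frac{u\log J}S}+\frac{\log J}S.\tag{4}$$

The sets $\{h\ne\hat h\}$ and their pairwise symmetric differences are Boolean combinations of $O(k^2)$ halfspaces, so (3) applies to them.

**Lemma 2.** *Suppose that Property R holds and $S\ge d/\varepsilon^3$. With probability at least $0.95$,*

$$|N_S(V)-\mathbb EN_S(V)|\lesssim\varepsilon\|V\|\quad\text{for all }V\in\mathcal V,\tag{5}$$

$$|\rho_S(h,\hat h)-\rho(h,\hat h)|\lesssim\varepsilon\max\{\rho(h,\hat h),\varepsilon\}\quad\text{for all }h\in\mathcal H.\tag{6}$$

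*Proof.* Let $U_{ij}=\mathbb I[X\in B_{ij}]\Pi_{ij}X$. Symmetrization, the contraction inequality and (1) give

$$\mathbb E\sup_{\|V\|\le1}|N_S(V)-\mathbb EN_S(V)|\lesssim\frac1\varepsilon\sum_{i<j}\sqrt{\frac{\mathbb E|U_{ij}|^2}S}\lesssim\sqrt{\frac d{\varepsilon S}}\le\varepsilon.$$

For (6), fix a small $r\ge\varepsilon$ and put $\ell=\lceil3\log_2(1/\varepsilon)\rceil$. For $l=0,\dots,\ell$, take an $r2^{-l}$-net of $\{V\in\mathcal V:\|V\|\le r\}$ of size $e^{O(d(l+1))}$, with the first net equal to $\{0\}$. Approximate each $V$ along these nets.

By Lemma 1(2), consecutive disagreement indicators differ on a set of probability $O(r2^{-l})$. The last one differs from that of $V$ on a set of probability $O(\varepsilon^3)$. Apply (4) to the increments and the second bound in (3) to the remainder:

$$\mathbb E\sup_{\|V\|\le r}|\rho_S(V)-\rho(V)|\lesssim\sum_{l=1}^{\ell}\Big(\sqrt{r2^{-l}l\varepsilon^3}+l\varepsilon^3\Big)+\varepsilon^3\log\frac e\varepsilon\lesssim\sqrt{r\varepsilon^3}.$$

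Dividing by $r$ and summing over $r=\varepsilon,2\varepsilon,4\varepsilon,\dots$ gives $O(\varepsilon)$. All remaining hypotheses have $\rho(h,\hat h)\gtrsim1$ by Lemma 1(1), and the first bound in (3) covers them. Hence

$$\mathbb E\sup_h\frac{|\rho_S(h,\hat h)-\rho(h,\hat h)|}{\max\{\rho(h,\hat h),\varepsilon\}}\lesssim\varepsilon.$$

Markov's inequality, applied to both suprema, completes the proof. ∎

### A.3 Proof of Theorem 1

Work on the event of Lemma 2. By Lemma 1(4) and (5), every small $V$ satisfies

$$|N_S(V)-\rho(V)|\lesssim(\varepsilon+\|V\|)\|V\|.\tag{7}$$

Apply this at $\|V\|=\varepsilon$. Lemma 1(2) and the homogeneity of $N_S$ then give $N_S(V)\asymp\|V\|$ on all of $\mathcal V$.

Suppose that $L=L(x)$ is small. With $V^*$ from Lemma 1(3),

$$L^{\rm LP}(x)\le N_S(V^*)\le L+O((\varepsilon+L)L).$$

A minimizer $V^\circ$ of the linear programs therefore has $\|V^\circ\|\lesssim L$. Hence

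$$L\le\rho(V^\circ)\le L^{\rm LP}(x)+O((\varepsilon+L)L).$$

If instead $L^{\rm LP}(x)$ is small, then $L\le\rho(V^\circ)\lesssim L^{\rm LP}(x)$, and the preceding case applies. This proves statement 3.

Taking infima in (6) gives $|L_S(x)-L|\lesssim\varepsilon\max\{L,\varepsilon\}$. If $L_S(x)>\varepsilon$, then $L\ge\varepsilon/2$, so this error is $O(\varepsilon L)$. If $L_S(x)\le\varepsilon$, then $L\le2\varepsilon$. Statement 3 gives error $O(\varepsilon L)$, and truncation at $2\varepsilon$ cannot increase it. This proves statement 1.

Statement 2 follows because $(1+K\varepsilon)/(1-K\varepsilon)\le1+3K\varepsilon$ when $K\varepsilon\le1/3$.

Finally, $|\hat L-L_S|\le2\varepsilon$ always holds, so (3) and Markov's inequality give the distribution-free assertion. ∎

### A.4 Proof of Theorem 2

For small $r$, the vector $v_1=t_xy_x/|y_x|^2$ is the shortest element of $\mathcal V_x$ and has length $r$. Lemma 1 gives

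$$r\le|v^*|\lesssim L(x)\le\rho(v_1)\lesssim r.$$

Since $\rho(sv)$ is nondecreasing in $s\ge0$, we may shrink $v^*$ until $\langle v^*,y_x\rangle=t_x$. Thus, for a constant $\Lambda\ge1$ and all small $r$,

$$L(x)=\min_{v\in Q_x}\rho(v)\asymp r.\tag{8}$$

**Lemma 3.** *There is $r_0>0$ such that, if $0<r\le r_0$ and $v,v'\in Q_x$, then*

$$\rho(v')\ge\rho(v)+\langle\mathbb Eg(v;X),v'-v\rangle-O(\varepsilon|v'-v|).$$

*In particular, $\rho$ is convex on $Q_x$.*

*Proof.* Put $\Delta=|v'-v|$, which we may assume positive, and take $E\ni n,v,v'$. For $y\in E\cap n^\perp$, write $a=\langle v,y\rangle$, $a'=\langle v',y\rangle$ and $\Phi_y(a)=\int_0^af(y+tn)\,dt$. Then $\rho(v)=\int|\Phi_y(a)|\,dy$. For almost every $y$,

$$|\Phi_y(a')|-|\Phi_y(a)|=\operatorname{sgn}(a)\big(\Phi_y(a')-\Phi_y(a)\big)+2\,\mathbb I[aa'<0]\,|\Phi_y(a')|.\tag{9}$$

The first term on the right integrates to

$$\int\operatorname{sgn}(a)(a'-a)\int_0^1f\big(y+(a+s(a'-a))n\big)\,ds\,dy.$$

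If the condition $|Y|\le\sqrt d/\varepsilon$ is dropped from $g$, then $\langle\mathbb Eg,v'-v\rangle$ is the same expression with the inner integral replaced by $(2\varepsilon)^{-1}\int_{-\varepsilon}^{\varepsilon}f(y+(a+t)n)\,dt$. By (b), the two expressions differ by $O(\Delta^2+\varepsilon\Delta)$.

Let $A=\{|T-\langle v,Y\rangle|\le\varepsilon\}$. By Cauchy–Schwarz and (1), restoring the dropped condition changes the value by at most

$$\frac1{2\varepsilon}\cdot\frac{\varepsilon}{\sqrt d}\,\mathbb E\big[\mathbb I_A\,|Y|\,|\langle v'-v,Y\rangle|\big]\lesssim\varepsilon\Delta.$$

For the second term of (9), let $\theta$ be the angle between $v$ and $v'$. By (a), $|\Phi_y(a')|\ge|a'|/\kappa$ when $|y|\le1/(2\kappa)$. Polar coordinates in the plane of $v,v'$ show that the term integrates to at least a constant times

$$|v'|\int_0^\theta\sin s\,ds\ge\tfrac12\,r\sin^2\theta.$$

The line through $v,v'$ has distance at least $r$ from the origin. Computing the area of the triangle $0,v,v'$ in two ways gives $|v||v'|\sin\theta\ge r\Delta$, so $\sin\theta\ge\Delta/(\Lambda^2r)$. The second term therefore contributes at least a constant times $\Delta^2/r$. For small $r_0$ this absorbs the error $O(\Delta^2)$, which proves the inequality.

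For convexity, apply the inequality from a point of a segment to both endpoints, average so that the linear terms cancel, and let $\varepsilon\to0$. ∎

Decrease $r_0$ so that (8) and Theorem 1(3) apply whenever $r\le r_0$. By Lemma 1(3), $r\lesssim L(x)$ when $L(x)$ is small. We may thus choose $c_*$ so that $r>r_0$ implies $L(x)\ge c_*$. On the event of Lemma 2, both returns in Step 1 now have the claimed accuracy.

Fix $x\in\mathcal U$ with $\varepsilon<r\le r_0$. Write $g_s=g(v_s;X_s)$ and $\xi_s=\langle g_s,v_s-v^*\rangle/r$. Let $\mathbb E_s$ condition on $X_1,\dots,X_{s-1}$, and put $\ell=\log(100M)\lesssim\varepsilon^3S$. Projection onto $Q_x$ does not increase the distance to $v^*$. Expanding $|v_s-\eta g_s-v^*|^2$ and summing gives

$$r\sum_s\xi_s\le\frac{(2\Lambda r)^2}{2\eta}+\frac\eta2\sum_s|g_s|^2.\tag{10}$$

We have $|g_s|^2\le B:=d/\varepsilon^4$, and (1) gives $\mathbb E_s|g_s|^2\lesssim d/\varepsilon$. Since $e^z\le1+2z$ on $[0,1]$, it follows that $\mathbb E_se^{|g_s|^2/B}\le e^{O(\varepsilon^3)}$. With probability at least $1-e^{-\ell}$,

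$$\sum_s|g_s|^2\lesssim B(\varepsilon^3S+\ell)\lesssim dS/\varepsilon.$$

On this event, (10) gives $\sum_s\xi_s\lesssim\sqrt{dS/\varepsilon}\le\varepsilon S$.

Again by (1), $\mathbb E_s|\xi_s|^q\le O(1)^qq!\,\varepsilon^{1-q}$. Therefore

$$\log\mathbb E_se^{\varepsilon^2(\mathbb E_s\xi_s-\xi_s)}\le\sum_{q\ge2}\frac{\varepsilon^{2q}\,\mathbb E_s|\xi_s|^q}{q!}\lesssim\varepsilon^3.$$

With probability at least $1-e^{-\ell}$,

$$\sum_s(\mathbb E_s\xi_s-\xi_s)\lesssim\frac{\varepsilon^3S+\ell}{\varepsilon^2}\lesssim\varepsilon S.$$

Lemma 3 gives $\rho(v_s)-L(x)\le r\,\mathbb E_s\xi_s+O(\varepsilon r)$. On the two events, averaging over $s$ and using (8) yields

$$L(x)\le\min_{s\le S}\rho(v_s)\le(1+O(\varepsilon))L(x).$$

Here $L(x)\gtrsim\varepsilon$, so the uniform bound (6) allows $\rho$ to be replaced by $\rho_S$ at relative cost $O(\varepsilon)$. Truncating both the estimate and the target at $c_*$ preserves relative accuracy. The total failure probability is at most $0.05+2Me^{-\ell}<0.1$. ∎

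### A.5 Proof of Theorem 3

All constants in this proof are absolute.

**Distributions.** Put $b=(d/S)^{1/3}\le1$ and $\gamma=c_0b$, with $c_0$ small. Let $\varphi$ be the standard Gaussian density on $n^\perp$, and let $\nu(t)\propto e^{-\sqrt{t^2+b^2}}$ be a density on $\mathbb R$. For unit $u\in n^\perp$, define

$$f_0(y+tn)=\varphi(y)\nu(t),\qquad f_u=(1+H_u)f_0,$$

$$H_u(y+tn)=\gamma\,(1-t^2/b^2)_+^3\,\big(\cos\langle u,y\rangle-e^{-1/2}\big).$$

The last factor has Gaussian mean zero, and $|H_u|\le2\gamma\le1/2$. Thus $f_u$ is an even density.

In a direction $\zeta+\tau n$, the second derivative of $-\log f_0$ is nonnegative. It is at least $|\zeta|^2+\tau^2/(3b)$ where $|t|\le b$. The second derivative of the $C^2$ function $\log(1+H_u)$ vanishes outside that band. Inside the band it is

$$O\big(\gamma(|\zeta|+|\tau|/b)^2\big)=O\big(c_0(|\zeta|^2+\tau^2/b)\big).$$

Hence $f_u$ is log-concave for small $c_0$. Since $f_u\asymp\varphi(y)e^{-|t|}$, its covariance lies between constant multiples of $I$. Proposition 1 gives Property R with an absolute $\kappa_0$, independent of $c_0$.

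**LPDR values.** Since $|\partial_tf_u|\lesssim\varphi(y)$,

$$\rho(v)=\int|\langle v,y\rangle|f_u(y)\,dy+O(|v|^2)=\lambda|v|\Big(1-\gamma J\big(\langle u,v\rangle/|v|\big)\Big)+O(|v|^2),\tag{11}$$

where $\lambda=\nu(0)\sqrt{2/\pi}\asymp1$ and $J(s)=\int_0^s(s-z)e^{(z^2-1)/2}dz$. The second equality uses the following identities for independent standard Gaussians $Z,Z'$:

$$\mathbb E\cos\big(a+\sqrt{1-s^2}\,Z'\big)=e^{(s^2-1)/2}\cos a,\qquad \mathbb E|Z|\cos(sZ)=\sqrt{\tfrac2\pi}\Big(1-se^{-s^2/2}\int_0^se^{z^2/2}dz\Big).$$

On $[-1,1]$, the function $J$ is even, $1$-Lipschitz and increasing in $|s|$. Also $J(1)-J(1/2)\ge\frac38e^{-1/2}>0.22$.

For unit $u'\in n^\perp$, let $x_{u'}=u'+\gamma^2n$. A vector $v\in Q_{x_{u'}}$ at angle $\theta$ from $u'$ has length $\gamma^2/\cos\theta\ge\gamma^2(1+\theta^2/2)$. The main term of (11), divided by $\lambda\gamma^2$, is therefore at least

$$1-\gamma J(\langle u,u'\rangle)-\gamma\theta+\theta^2/4\ \ge\ 1-\gamma J(\langle u,u'\rangle)-\gamma^2.$$

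At $\theta=0$ it equals $1-\gamma J(\langle u,u'\rangle)$. By (8), under $f_u$,

$$L(x_{u'})=\lambda\gamma^2\big(1-\gamma J(\langle u,u'\rangle)+O(\gamma^2)\big).\tag{12}$$

**Testing.** Choose $M$ unit vectors in $n^\perp$ whose pairwise inner products have absolute value at most $1/2$, with

$$\max\{3,\tfrac12e^{(d-1)/8}\}\le M\le e^d.$$

Three such vectors exist in a plane. A maximal family has at least $\frac12e^{(d-1)/8}$ members by the spherical cap bound, and surplus vectors can be discarded. Let $\mathcal U$ consist of the corresponding points $x_u$. For small $c_0$, (12) shows that under $f_u$ every other pool point has LPDR at least $(1+\gamma/5)L(x_u)>0$.

On the other hand,

$$S\,{\rm KL}(f_u\|f_0)\le S\int H_u^2f_0\lesssim S\gamma^2b=c_0^2d.$$

Since $\log M\gtrsim d$, the left side is at most $0.03\log M$ for small $c_0$. It also bounds the mutual information between a uniformly chosen $u$ and the sample. By Fano's inequality, every rule selects $x_u$ with average probability at most

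$$\frac{0.03\log M+\log2}{\log M}<\frac23.$$

Some $u$ therefore satisfies the theorem with $c=c_0/5$. ∎

## B VERIFICATION OF PROPOSITIONS

### B.1 Proof of Proposition 1

Constants here depend only on $k,R,\sigma$.

**Log-concave features.** Marginals are log-concave by Prékopa's theorem. An isotropic log-concave density on $\mathbb R^m$ is bounded above everywhere, and bounded below on the ball of radius $1/9$, by positive constants depending only on $m$ (Lovász & Vempala, 2007, Theorem 5.14). After a linear change of variables, $f\lesssim1$ everywhere and $f\gtrsim1$ on a ball $B(0,2\beta)$ with $\beta\asymp1$.

If $f(z)\ge f(0)/e$, then $f\gtrsim1$ on the convex hull of this ball and $z$. Since $f$ integrates to one, this forces $|z|\lesssim1$. Log-concavity along rays then gives exponential decay, which proves (a).

For (b), first suppose that $f=e^{-\psi}$ is smooth and positive. For $|p|\le\beta$ and unit $u$, convexity gives $\psi(p+\beta u)\ge\psi(z)+\langle\nabla\psi(z),p+\beta u-z\rangle$. Choose $u$ parallel to $\nabla\psi(z)$ and multiply by $f(z)$ to obtain

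$$\beta|\nabla f(z)|\le O(1)f(z)-\langle\nabla f(z),z-p\rangle.$$

Let $\Gamma$ be a hyperplane of $E$ through $p$, and let $q\in\{1,2\}$. Integrate against $|z-p|^q$ on $\Gamma$, using integration by parts along rays from $p$. The boundary terms are nonpositive, so

$$\beta\int_\Gamma|z-p|^q|\nabla f|\le\big(O(1)+q+m-1\big)\int_\Gamma|z-p|^qf\lesssim1.\tag{13}$$

For $\|a\|,\|a'\|\le\beta$, put $a_s=(1-s)a+sa'$. The integral in (b) is at most

$$\|a-a'\|\int_0^1\!\!\int|y|(1+|y|)\,|\nabla f(y+a_s(y)n)|\,dy\,ds.$$

The graph of $a_s$ is a hyperplane through $p=a_s(0)n$. On it, $|y|\le|z-p|$ and $dy$ is at most surface measure. Thus (13) proves (b).

In general, convolve $f$ with a centered Gaussian whose variance tends to zero. The resulting densities satisfy the preceding bounds uniformly. They converge to $f$ off the boundary of its support. The graphs of $a$ and $a'$ meet the interior of the support, so they meet its boundary in sets of zero surface measure. Fatou's lemma gives (b).

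**Smoothed features.** Let $Z_E$ be the projection of $Z$ onto $E$, and put $\lambda=1/(mR)$. Hölder's inequality gives $\mathbb Ee^{\lambda|Z_E|}\le2$. The marginal density is $f(z)=\mathbb E\varphi_\sigma(z-Z_E)$, where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2I)$ density on $E$.

Both $\varphi_\sigma(z)$ and $|\nabla\varphi_\sigma(z)|$ are $O(e^{-\lambda|z|})$, so the same holds for $f$ and $|\nabla f|$. This gives (b) and the upper bound in (a). The lower bound holds because $|Z_E|\le\lambda^{-1}\log4$ with probability at least $1/2$.

**Mixtures.** Conditions (a) and (b) are preserved by averaging densities. ∎

### B.2 Proof of Proposition 2

Write $x=x^\parallel+x^\perp$, where $x^\parallel$ is the projection onto the row span of $\hat W$. The complement has dimension $d'=d-k+1\ge d/k$.

Let $V$ have row $-2|x^\parallel|x^\perp/|x^\perp|^2$ at index $\hat h(x)$, the opposite row at one other index, and zeros elsewhere. Then $V\in\mathcal V_x$. Lemma 1 and $L\le1$ give $L(x)\lesssim|x^\parallel|/|x^\perp|$.

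If $L(X)>\lambda$, then at least half of the $d'$ coordinates of $X^\perp$, in a fixed orthonormal basis, have size $O(|X^\parallel|/(\lambda\sqrt d))$. Apply (a) to a subspace containing the row span and one basis vector. It shows that each coordinate has this size with probability $O(1/(\lambda\sqrt d))$. Markov's inequality for the number of such coordinates proves the claim. ∎
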